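# Optimal compound Poisson approximation of a discretely observed Lévy process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many jumps per sampling interval a compound Poisson process with drift needs for $n$ of its increments to be close, in total variation, to $n$ increments of a given Lévy process. We assume that the sampling step satisfies $\Delta\log n\to0$, and that on each side of the origin the Lévy measure is either zero or has a density with weak scaling of index less than $2$. We prove upper and lower bounds in terms of one explicit functional of the Lévy triplet. For a pure jump process with Lévy density comparable to $|x|^{-1-\alpha}$ near $0$, $0<\alpha<2$, the answer is of order $\log n$, whereas earlier approximations of the small jumps use a power of $n$. Without negative jumps it is of order $(\log n)^{1+\alpha}$. We also find the order in the presence of a Brownian part, if $\Delta$ is not too small.

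For pure jump processes with density equivalent to $c_\pm|x|^{-1-\alpha}$, $c_\pm>0$, and $\Delta$ below every negative power of $\log n$, we characterize the exact constant. If $c_+=c_-$, there is a critical index $\alpha^*\in(1,1.9)$. Below it, the best distance attainable with $\log n+t$ jumps tends to $1-\exp(-e^{-t})$. Above it, a larger multiple of $\log n$ is required.

**Keywords.** Compound Poisson approximation, Small jumps, Total variation distance.
**AMS Classification.** 60E07, 60G51, 62B15, 62M99.

## 1 Introduction

Lévy processes with infinitely many jumps are standard models in finance, insurance and physics. To simulate or estimate them, one often replaces them by compound Poisson processes. The usual justification is that compound Poisson laws are weakly dense among infinitely divisible laws [13, Corollary 8.8].

Duval and Mariucci [6] asked for a statistical counterpart of this fact. They estimate the Lévy density by treating the large increments as if they came from a compound Poisson process, and they identify the neglected small jumps as the main obstacle. This raises a basic question: when can the data really be regarded as compound Poisson, and at what intensity?

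The appropriate distance is total variation, since it controls all tests and the laws of all estimators. The cost of an approximation is its mean number $m$ of jumps per sampling interval. Three ways of reducing this cost have been studied:

- discarding the jumps smaller than some $\varepsilon$, as in [6];
- replacing them by a Brownian motion [3, 4, 10];
- replacing them by a simpler process with a fixed number of matching cumulants [5, 7, 14].

For stable-like processes, these methods give errors that are polynomial in $m$. Consider, for instance, $n$ increments of a symmetric $\alpha$-stable process. Comparing characteristic functions at the frequency $\Delta^{-1/\alpha}$ shows that the first method needs $m\gtrsim n^{\alpha/(4-2\alpha)}$ and the second $m\gtrsim n^{\alpha/(8-2\alpha)}$.

Here we optimize over all compound Poisson processes with drift. More precisely, let $m_n^*$ be the least $m$ for which the distance between the two samples can be made at most $1/2$. Suppose that $\Delta\log n\to0$, that the process is pure jump, and that its Lévy density is of order $|x|^{-1-\alpha}$ near $0$, $0<\alpha<2$, on each side where there are jumps. We show that

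$$m_n^*\asymp\log n\ \text{ with jumps of both signs},\qquad m_n^*\asymp(\log n)^{1+\alpha}\ \text{ with jumps of one sign}.$$

The approximating process has the same Lévy measure as the original one outside a shrinking neighborhood of $0$.

These rates are special cases of Theorems 1 and 2. Under the scaling assumption (R) below, these theorems bound the optimal intensity of each individual process from above and below. They allow unequal indices on the two sides and a Brownian part. Theorem 3 gives the sharp threshold for two-sided, locally stable, pure jump processes, when $\Delta$ is below every negative power of $\log n$.

Section 2 fixes the notation. Section 3 gives the order of the optimal intensity, with examples, and Section 4 the sharp threshold. The proofs are in Section 5, and those of the auxiliary results in Section 6.

## 2 Notations and preliminaries

Let $X$ be a Lévy process with triplet $(\gamma,\Sigma^2,\nu)$, so that $\mathbb E[e^{iuX_t}]=e^{t\psi(u)}$ with

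$$\psi(u)=i\gamma u-\frac{\Sigma^2u^2}2+\int\big(e^{iux}-1-iux\mathbb 1_{|x|\le1}\big)\nu(dx).$$

Throughout, $\Sigma>0$ or $\nu(\mathbb R)=\infty$; otherwise $X$ is already compound Poisson with drift. Set

$$\lambda_\varepsilon=\nu(|x|>\varepsilon),\qquad\sigma^2(\varepsilon)=\int_{|x|\le\varepsilon}x^2\nu(dx),\qquad\mu_4(\varepsilon)=\int_{|x|\le\varepsilon}x^4\nu(dx),$$

and $K(\varepsilon)=\lambda_\varepsilon+(\Sigma^2+\sigma^2(\varepsilon))/\varepsilon^2$.

**Assumption (R).** There are $M\ge1$, $\beta\in(0,2)$ and $x_0>0$ such that $\nu$ has a density $f\not\equiv0$ on $[-x_0,x_0]$ and, for each sign and all $0<x\le y\le x_0$,

$$f(\pm y)\le Mf(\pm x),\qquad x^{1+\beta}f(\pm x)\le My^{1+\beta}f(\pm y),\qquad\nu\big(\pm(x_0,\infty)\big)\le Mx_0f(\pm x_0).$$

No smoothness is required. The two sides need not be comparable, and one of them may carry no jumps. On a side where $f>0$, the last inequality always holds for some $M$. Under (R), $K$ is continuous and decreases strictly from $\infty$ to $0$.

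We write $\|\cdot\|$ for the total variation norm of a measure and $d_{TV}(P,Q)=\frac12\|P-Q\|$. Define

$$D_n(m)=\inf_Z\,d_{TV}\big(\mathcal L(X_\Delta)^{\otimes n},\mathcal L(Z_\Delta)^{\otimes n}\big),\qquad m_n^*=\inf\{m:D_n(m)\le1/2\},$$

where $Z$ ranges over compound Poisson processes with drift and intensity at most $m/\Delta$. If $d_{TV}(P,Q)=\delta$, Hoeffding's inequality and a union bound give

$$1-2e^{-n\delta^2/2}\le d_{TV}(P^{\otimes n},Q^{\otimes n})\le n\delta.\tag{1}$$

Since $X_\Delta$ has no atom [13, Theorem 27.4], while $Z_\Delta$ has an atom of mass at least $e^{-m}$,

$$D_n(m)\ge1-\exp(-ne^{-m}).\tag{2}$$

Finally, $\operatorname{sinc}x=\sin x/x$, and $\widehat\tau(u)=\int e^{iux}\tau(dx)$.

## 3 Main results

### 3.1 Approximation strategy

The construction has three steps.

1. We remove the smallest jumps and replace the Brownian part by small uniform jumps.
2. We reweight the remaining jumps near $0$ so as to restore about $k$ cumulants.
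3. We show that, outside an event of probability $e^{-ck}$, both laws can be differentiated about $k$ times. Taylor's formula then gives an error $e^{-ck}$.

The difficulty is to keep the weights bounded and positive as $k$ grows. By duality, this follows from a polynomial inequality.

**Lemma 1.** *There is an absolute constant $C$ such that, for all $j\ge7$, all polynomials $p$ of degree at most $j$ and all $0\le t\le j/4$,*

$$\sup_{z\in\mathbb C,\,|z|\le t/j}|p(z)|\le Ce^{Ct}\int_{\frac1{14j}\le|x|\le1}|p(x)|\frac{dx}{|x|},\tag{3}$$

$$\sup_{z\in\mathbb C,\,|z|\le(2j)^{-2}}|p(z)|\le C\int_{(28j)^{-2}}^1|p(x)|\frac{dx}x.\tag{4}$$

The scale is $1/j$ in the interior of an interval and $1/j^2$ at an endpoint. This is why one-sided processes cost more.

### 3.2 Order of the optimal intensity

#### 3.2.1 Non-asymptotic and asymptotic results

**Definition 1.** For $k\ge1$, let $h_k$ solve $\Delta K(h_k)=k$. If $h_k\le x_0$, set

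$$\ell_k=\min\Big\{k,\ 1+\Big|\log\frac{f(h_k)}{f(-h_k)}\Big|\Big\},\qquad r_k=\frac{h_k}{\ell_k},\qquad\Lambda_k=\Delta\Big(\lambda_{r_k}+\frac{\Sigma^4}{\mu_4(r_k)}\Big),$$

with $\ell_k=k$ if $f$ vanishes on one side.

**Theorem 1.** *Assume (R). There are $c,C>0$, depending only on $M$ and $\beta$, such that the following holds for all $\Delta>0$ and $k\ge C$ with $kh_k\le x_0$. There is a compound Poisson process with drift $Z$, of intensity at most $C\Lambda_k/\Delta$, whose Lévy measure equals $\nu$ outside $[-kh_k,kh_k]$, and such that*

$$d_{TV}\big(\mathcal L(X_\Delta),\mathcal L(Z_\Delta)\big)\le e^{-ck}.$$

**Theorem 2.** *Assume (R). Let $\omega_k=1$ if $\Sigma=0$, and $\omega_k=\min\{1,\Delta\mu_4(r_k)/r_k^4\}$ otherwise. There are $c,C>0$, depending only on $M$ and $\beta$, such that for all $\Delta>0$ and $k\ge C$ with $kh_k\le x_0$,*

$$D_1(c\Lambda_k)\ge\omega_ke^{-Ck}.$$

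For a fixed process, $K(h)=O(h^{-2})$ as $h\to0$. Hence $kh_k\le x_0$ whenever $k\Delta$ is small, and (1) gives the following.

**Corollary 1.** *Let $X$ satisfy (R), and let $\Delta\log n\to0$. Then $D_n(C\Lambda_{C\log n})\to0$ for some $C$. For every $\eta\in(0,1/2]$ there is $c>0$ such that $D_n(c\Lambda_{c\log n})\to1$, provided $\omega_{c\log n}\ge n^{\eta-1/2}$. In particular, if $\Sigma=0$ and $n$ is large,*

$$c\,\Lambda_{c\log n}\le m_n^*\le C\,\Lambda_{C\log n}.$$

#### 3.2.2 Some remarks on Theorems 1 and 2

**Equivalence of experiments.** Fix $\alpha\in(0,2)$, $B>0$ and $M$. Consider all pure jump processes with $\lambda_1\le M$ and $M^{-1}\le|x|^{1+\alpha}f(x)\le M$ on $[-1,1]$, and let $\Delta\log n\to0$. Theorem 1 assigns to each of them a compound Poisson process with drift and $O(\log n)$ jumps per interval. Uniformly over the class, the two samples are within $n^{-B}$ in total variation, so the two experiments are within $n^{-B}$ in Le Cam distance.

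The Lévy measures agree for $|x|>C\Delta^{1/\alpha}(\log n)^{1-1/\alpha}$. On that set, estimating the Lévy density is therefore the same problem in both models. No condition such as $n\Delta^2\to0$ is needed.

**Several dimensions.** The construction can be applied along each line through the origin.

**Proposition 1.** *Let $X$ be a pure jump Lévy process in $\mathbb R^d$ whose Lévy measure has a density comparable to $|x|^{-d-\alpha}$ on the unit ball, $0<\alpha<2$. If $\Delta\log n\to0$, then $m_n^*\asymp\log n$.*

**Relation to other works.** Matching moments of the Lévy measure by a finite measure is the method of [7, 14]. There the number of moments is fixed and the error is measured on smooth test functions. Total variation bounds for a fixed number of cumulants are given in [4, 5], and Kolmogorov bounds for a classical compound Poisson sequence in [2].

Matching about $\log n$ moments is a familiar device in minimax lower bounds, see [9]. Lemma 1 is an inequality of Nikolskii and Remez type, see [11] for the general theory. Fourth moments are used in [4] to distinguish small jumps from Gaussian noise. The proof of Theorem 2 uses a localized version of this idea.

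#### 3.2.3 Examples

Let $X$ be fixed and $\Delta\log n\to0$. All comparisons of densities are near $0$, and "one-sided" means that there are no negative jumps.

**Gamma and variance gamma processes.** Here $f\asymp1/|x|$ on one or both sides. Then $\Lambda_k=k+O(\Delta\log k)$, so $m_n^*\asymp\log n$.

**Cauchy, normal inverse Gaussian and CGMY processes.** If $\Sigma=0$ and $f\asymp|x|^{-1-\alpha}$ with $0<\alpha<2$, then $h_k\asymp(\Delta/k)^{1/\alpha}$ and $\ell_k\asymp1$. Again $m_n^*\asymp\log n$.

**Inverse Gaussian process.** In the one-sided version of the previous example, $\ell_k=k$ and $m_n^*\asymp(\log n)^{1+\alpha}$. For the inverse Gaussian process this is $(\log n)^{3/2}$.

**Unequal indices.** Let $\Sigma=0$, $n\Delta\ge1$ and $f(\pm x)\asymp x^{-1-\alpha_\pm}$, with $0<\alpha_-<\alpha_+<2$. For $k\asymp\log n$ we have $\ell_k\asymp\log(1/\Delta)$, so

$$m_n^*\asymp\log n\,\big(\log(1/\Delta)\big)^{\alpha_+}.$$

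**Jump diffusions.** Let $\Sigma>0$ and $f\asymp|x|^{-1-\alpha}$ with $-1\le\alpha<2$. The case $\alpha=-1$ includes the Merton and Kou models. Now $h_k\asymp(\Delta/k)^{1/2}$. If $n\Delta^{2-\alpha}\ge n^\eta$ for some $\eta>0$, then

$$m_n^*\asymp\Delta^{\alpha/2-1}(\log n)^{2-\alpha/2}.$$

In the one-sided case the logarithmic factor becomes $(\log n)^{6-3\alpha/2}$.

## 4 Sharp threshold for locally stable processes

Suppose that $f(x)\sim c_\pm|x|^{-1-\alpha}$ as $x\to0^\pm$, with $c_\pm>0$ and $0<\alpha<2$. Let $\nu_0$ be the stable Lévy measure whose density $f_0$ is proportional to $c_\pm|x|^{-1-\alpha}$, normalized by $\int(1-\cos ux)\nu_0(dx)=|u|^\alpha$. Let $\psi_0$ be the exponent of the triplet $(0,0,\nu_0)$.

Call a finite positive measure $\Pi$ *admissible* if, for some $a\in\mathbb R$,

$$\int(e^{iux}-1)\Pi(dx)=\psi_0(u)+iau\ \text{ for }|u|\le1,\qquad\int(1-\cos ux)\Pi(dx)\ge1\ \text{ for }|u|\ge1.$$

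Let $\kappa$ be the infimum of $\|\Pi\|$ over admissible measures.

**Theorem 3.** *Let $X$ be a pure jump process with $f(x)\sim c_\pm|x|^{-1-\alpha}$ as above. Assume that $\Delta(\log n)^A\to0$ for every $A>0$. Then $1\le\kappa<\infty$, and:*

1. *if $\limsup m_n/\log n<\kappa/2$, then $D_n(m_n)\to1$;*
2. *if $\liminf m_n/\log n>\kappa/2$, then $D_n(m_n)=1-\exp(-ne^{-m_n})+o(1)$.*

*In particular, $m_n^*\sim\max\{1,\kappa/2\}\log n$.*

**Proposition 2.** *Let $c_+=c_-$. Then $\kappa=1$ for $\alpha\le1$. There is $\alpha^*$, with $1<\alpha^*\le\log_2(2+\sqrt3)<1.9$, such that $\kappa<2$ for $\alpha<\alpha^*$ and $\kappa>2$ for $\alpha>\alpha^*$.*

### 4.1 Discussion

If $\kappa<2$, then $D_n(\log n+t)\to1-\exp(-e^{-t})$, so the elementary bound (2) is asymptotically exact. The best compound Poisson approximation can then be detected only through an interval that contains no jump.

If $\kappa>2$, take $m=b\log n$ with $1<b<\kappa/2$. With high probability every interval contains a jump, and yet every compound Poisson process of this intensity can be distinguished from $X$.

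In both cases, no test of finite against infinite activity, such as those of [1], can separate $X$ from all processes with $b\log n$ jumps per interval when $b>\max\{1,\kappa/2\}$.

### 4.2 Examples

**Cauchy process (continued).** The Lévy density $(1-\cos\lambda x)/(\pi x^2)$ has mass $\lambda$ and exponent $-\min\{|u|,\lambda\}$. For $\lambda=1$ it attains $\kappa=1$. The limit $1-\exp(-e^{-t})$ also holds for normal inverse Gaussian processes and for CGMY processes of index $0<\alpha<\alpha^*$.

### 4.3 Conclusion

For the stable-like pure jump processes considered here, infinite activity is statistically equivalent to a polylogarithmic number of jumps per interval. We have not determined the value of $\alpha^*$, nor the constants in the one-sided and Brownian cases. Lacunary Lévy measures and densities of index $2$ fall outside (R). Our cost counts jumps only, and not the preliminary computation of the weights.

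## 5 Proofs

Below, $c$ and $C$ are positive constants that may change from line to line. In Sections 5.1 and 5.2 they depend only on $M$ and $\beta$, and $k$ is large.

**Normalization for Theorems 1 and 2.** Replacing $X_t$ by $\pm X_{\Delta t}/h_k$ leaves $M,\beta,\ell_k,\Lambda_k,\omega_k$ unchanged. We may thus drop the index $k$ and assume

$$\Delta=h=1,\qquad K(1)=k\le x_0,\qquad f(1)\ge f(-1),\qquad r=1/\ell.$$

Let $f^*(x)=f(x)+f(-x)$. For $\varepsilon\le x_0/2$ and $t\le1$, (R) gives

$$\mu_4(\varepsilon)\asymp\varepsilon^5f^*(\varepsilon),\qquad\sigma^2(t\varepsilon)\le Ct^{2-\beta}\varepsilon^3f^*(\varepsilon),\qquad\nu(\pm(\varepsilon,2\varepsilon])\ge c\varepsilon f(\pm\varepsilon).\tag{5}$$

Moreover,

$$f(-r)\le M\ell^3f(-1)\le M\ell^3e^{1-\ell}f(1)\le Cf(1)\le Cf(r),\tag{6}$$

so $f^*(r)\asymp f(r)$. By (5) and the tail condition in (R),

$$k=\Sigma^2+\sigma^2(1)+\lambda_1\le\Sigma^2+C\nu(1<|x|\le x_0).\tag{7}$$

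Finally,

$$\frac{\Sigma^2}{r^2}\le rf(r)+\frac{\Sigma^4}{r^5f(r)}\le C\Lambda,\qquad\text{and hence }\Lambda\ge ck.\tag{8}$$

### 5.1 Proof of Theorem 1

**Lemma 2.** *Let $\vartheta\in(0,1]$, $7\le j\le k$ and $\rho=\vartheta j$. There are $\varepsilon_1\in(0,1)$ and $C$, depending only on $M,\beta,\vartheta$, such that every polynomial $p$ of degree at most $j$ satisfies*

$$\sup_{|z|\le\varepsilon_1r}|p(z)|\le\frac{C\,N(p)}{r^3f(r)},$$

*where $N(p)=\int_S|p(x)|x^2f(x)dx$ and $S=\{\varepsilon_1r\le|x|\le\rho\}$.*

**Choice of the parameters.** Split $(1,x_0]$ into intervals whose endpoints have ratio in $[2,4)$, and add their reflections. On each such interval $I$ we have $\inf_If\ge c\sup_If$. If $\Sigma^2<k/2$, (7) therefore gives

$$\nu\ge\nu_*:=\sum_Iw_I\operatorname{Unif}(I),\qquad\|\nu_*\|\ge c_1k,$$

with $w_I\ge0$ and a constant $c_1\in(0,1]$. Set

$$q=\lfloor c_1k/8\rfloor,\qquad j=q-3,\qquad\vartheta=1/(e^2C_0),\qquad\rho=\vartheta j,$$

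where $C_0\ge2$ is the absolute constant in (11) below.

**Construction.** Let $\varepsilon\le\varepsilon_1/2$. If $\Sigma>0$, put

$$b^2=\varepsilon^2\min\{r^2,\ r^5f(r)/\Sigma^2\},\qquad\nu_G=3\Sigma^2b^{-2}\operatorname{Unif}[-b,b].$$

Otherwise put $\nu_G=0$. The measure $x^2\nu_G$ is symmetric and has mass $\Sigma^2$. Define

$$\xi=x^2\nu\mathbb 1_{|x|\le\varepsilon r}+\Sigma^2\delta_0-x^2\nu_G.$$

Let $p$ be a real polynomial of degree at most $j$. By (5), Cauchy's estimates for $p(x)-p(0)-xp'(0)$ on $[-b,b]$, and Lemma 2,

$$\Big|\int p\,d\xi\Big|\le C(\varepsilon^{2-\beta}+\varepsilon^2)\,r^3f(r)\sup_{|z|\le\varepsilon_1r}|p(z)|\le\tfrac12N(p),$$

once $\varepsilon$ is a small enough constant. The Hahn–Banach theorem in $L_1(S,x^2f(x)dx)$ provides $g$, with $|g|\le1/2$ and $g=0$ outside $S$, such that $\int p\,d\xi=\int pgx^2d\nu$ for all these $p$. Define the positive measure

$$\widetilde\nu=\nu_G+(1+g)\,\nu\mathbb 1_{|x|>\varepsilon r}.$$

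It equals $\nu$ outside $[-\rho,\rho]\subset[-k,k]$. By (5), $\lambda_{\varepsilon r}\le\lambda_r+\sigma^2(r)/(\varepsilon r)^2\le C\lambda_r$. Together with (8), this gives $\|\widetilde\nu\|\le C\Lambda$.

**Comparison of the exponents.** The signed measure

$$\zeta=x^2(\widetilde\nu-\nu)-\Sigma^2\delta_0=gx^2\nu-\xi$$

is carried by $[-\rho,\rho]$ and annihilates polynomials of degree at most $j$. Also $\|\zeta\|\le2\Sigma^2+\sigma^2(\rho)\le2\rho^2k$. Let $Z$ have Lévy measure $\widetilde\nu$. Choose its drift so that its exponent $\widetilde\psi$ satisfies

$$\widetilde\psi(u)-\psi(u)=\int\frac{e^{iux}-1-iux}{x^2}\,\zeta(dx),\tag{9}$$

the integrand being $-u^2/2$ at $x=0$. By Taylor's formula with integral remainder, the right side equals $(iu)^q\widehat\tau(u)$ for a signed measure $\tau$ with

$$\|\tau\|\le\|\zeta\|\rho^{q-2}/q!.\tag{10}$$

**Smoothing.** Let $P_t$ and $Q_t$ be the laws of $X_t$ and $Z_t$. We claim that each of $P_{1/2}$ and $Q_{1/2}$ can be written as $U+V$ with

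$$\|\partial^qU\|\le C_0^q,\qquad\|V\|\le e^{-ck},\tag{11}$$

where $\partial$ is the distributional derivative. It suffices to prove this for one convolution factor. We use the inequality $\|\partial^q(F_1*\dots*F_q)\|\le\prod_i\|\partial F_i\|$.

Suppose that $\Sigma^2<k/2$. Both laws have the compound Poisson factor with Lévy measure $\nu_*/4$. It has at least $q$ jumps with probability at least $1-e^{-ck}$, and $\|\partial\operatorname{Unif}(I)\|=2/|I|\le2$. This proves (11).

Suppose that $\Sigma^2\ge k/2$. Then $P_{1/2}$ has $q$ Gaussian factors of variance at least $1$, which proves (11) for it. In $Q_{1/2}$, the number of jumps from $\nu_G$ is Poisson with mean at least $3k/(4b^2)$. It is therefore at least $q\lceil b^{-2}\rceil$ with probability at least $1-e^{-ck}$. A sum of $\lceil b^{-2}\rceil$ uniform variables on $[-b,b]$ has a symmetric unimodal density bounded by an absolute constant. Its derivative thus has norm at most an absolute constant $C_0$, and (11) follows.

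**Conclusion.** We have

$$e^{\widetilde\psi/2}-e^{\psi/2}=(\widetilde\psi-\psi)\int_0^{1/2}e^{t\widetilde\psi+(1/2-t)\psi}dt.$$

So $Q_{1/2}-P_{1/2}$ is the $q$-th derivative of a measure of norm at most $\|\tau\|/2$. Since $Q_1-P_1=(Q_{1/2}-P_{1/2})*(Q_{1/2}+P_{1/2})$, (10) and (11) give

$$\|Q_1-P_1\|\le C_0^q\|\tau\|+4e^{-ck}\le2k\Big(\frac{eC_0\rho}q\Big)^q+4e^{-ck}\le2ke^{-q}+4e^{-ck}.\qquad\square$$

### 5.2 Proof of Theorem 2

**A necessary inequality.** Let $Z$ be any compound Poisson process with drift, with exponent $\widetilde\psi$ and Lévy measure $\widetilde\nu$ of mass $m$. Suppose that

$$\delta:=d_{TV}(\mathcal L(X_1),\mathcal L(Z_1))\le\omega e^{-C_*k},$$

where $C_*$ is a large constant. We show that $m\ge c\Lambda$.

On $[-1,1]$ we have $|e^{\psi}|\ge e^{-2k}$ and $|e^{\widetilde\psi}-e^\psi|\le2\delta$. By continuity from $u=0$, $|\widetilde\psi-\psi|\le4\delta e^{2k}$ there.

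Call $G\ge0$ a *test function* if $G(0)=G'(0)=0$ and $G$ is the Fourier transform of a complex measure on $[-1/2,1/2]$ of norm at most $e^{Ck}$. Put

$$\mathcal A(G)=\tfrac12\Sigma^2G''(0)+\int G\,d\nu.$$

Integrating $\widetilde\psi-\psi$ against the measures representing $G$ and $G^2$ gives, for $C_*$ large,

$$\Big|\int G\,d\widetilde\nu-\mathcal A(G)\Big|\le\omega,\qquad\Big|\int G^2d\widetilde\nu-\int G^2d\nu\Big|\le\omega.$$

By the Cauchy–Schwarz inequality,

$$\big(\mathcal A(G)-\omega\big)_+^2\le m\Big(\int G^2d\nu+\omega\Big).\tag{12}$$

In particular, $\int G^2d\nu\le C\mathcal A(G)$ implies $\mathcal A(G)\le C(m+1)$.

**Three test functions.** The first is $G_1(x)=1-\operatorname{sinc}(x/2)$.

For the others, let $L=2+\lfloor c_2\ell\rfloor$, where $c_2\le1$ is a small constant, so that $L\asymp1/r$. Put $a=1/(16L)$ and

$$s(x)=\int_0^1\sin(tax)\,dt=\frac{1-\cos ax}{ax},\qquad w(x)=\operatorname{sinc}^2(x/8).$$

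Then $|s(x)|\le\min\{1,a|x|\}$, $s\ge0$ on $[0,\infty)$, and $s(x)\ge ax/3$ on $[0,1/a]$.

Let $F$ be the Fejér polynomial of degree $L-1$, defined by $F(\sin^2\theta)=\sin^2(L\theta)/(L\sin\theta)^2$. The absolute values of its coefficients sum to at most $C^L$. Also $F(0)=1$ and, for $s\in[0,1]$,

$$0\le F(s)\le\min\{1,(L^2s)^{-1}\},\qquad1-F(s)\ge c\min\{1,L^2s\}.$$

Set

$$G_2=\big(1-F(s)\big)^2w,\qquad G_3=\big(L^2sF(s)^2\big)^2w.$$

The functions $s$ and $w$ are transforms of measures of norm $1$ on $[-a,a]$ and $[-1/4,1/4]$. The two polynomials in $s$ have degree at most $4L$ and are divisible by $s^2$. Hence $G_2$ and $G_3$ are test functions, and $G_i^2\le C_1^L\min\{x^4,x^{-4}\}$ on $\mathbb R$, with $C_1$ absolute.

Choose $c_2$ so that $C_1^{c_2}\le e^{1/2}$. By (R) and $f(-1)\le e^{1-\ell}f(1)$,

$$\int_{x<0}G_i^2d\nu\le C\,C_1^Lf(-1)\le Ce^{-\ell/2}f(1)\le Crf(r),\qquad i=2,3.\tag{13}$$

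**Control of $\lambda_r$.** We have $0\le G_1\le2$ and $\mathcal A(G_1)\ge c\lambda_1$. Thus $\lambda_1\le C(m+1)$.

Next, $G_2\le1$ on $[0,\infty)$ and $G_2\ge c$ on $[r,2]$. So $\mathcal A(G_2)\ge c\nu((r,2])\ge crf(r)$, and (13) gives $\int G_2^2d\nu\le C\mathcal A(G_2)$. Thus $\nu((r,2])\le C(m+1)$.

Finally, $\nu([-1,-r))\le Cf(1)\le C\lambda_1$ by (5) and (6). Altogether,

$$\lambda_r\le C(m+1).$$

Since $\Lambda\ge ck$ is large, this proves $m\ge c\Lambda$ when $\lambda_r\ge\Lambda/2$.

**Control of the Brownian term.** Otherwise $\Sigma>0$, $\Sigma^4/r^4\ge c\Lambda rf(r)$ and $\omega\le Crf(r)$.

For $x\ge0$ we have $G_3\le\min\{L^2s,(L^2s)^{-1}\}^2w$. Use the bounds on $s$ for $x\le1/a$, and $w\le64/x^2$ for $x>1/a$. This gives

$$G_3(x)^2\le C\min\{(x/r)^4,(r/x)^2\},\qquad x>0.$$

With (R) and (13), we get $\int G_3^2d\nu\le Crf(r)$.

Moreover, $G_3''(0)/2=(L/32)^2$. Therefore

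$$\mathcal A(G_3)^2\ge c\Sigma^4/r^4\ge c\Lambda rf(r)\ge c\Lambda\omega^2.$$

In particular $\mathcal A(G_3)\ge2\omega$, and (12) becomes $c\Lambda rf(r)\le Cm\,rf(r)$. $\square$

### 5.3 Proof of Theorem 3

**Rescaling.** Let $k\asymp\log n$. Divide $X_\Delta$ by a suitable constant multiple of $(\Delta/k)^{1/\alpha}$. Its Lévy measure becomes $k\nu_n$, and the density $f_n$ of $\nu_n$ near $0$ satisfies

$$\sup_{0<|x|\le k^A}\Big|\frac{f_n(x)}{f_0(x)}-1\Big|\to0\ \text{ for every }A,\qquad\nu_n(|x|>R)\le C\Big(R^{-\alpha}+\frac\Delta k\Big)\ \text{ for }R\ge1.\tag{14}$$

After a translation, its exponent is $k\psi_n$, with $\psi_n\to\psi_0$ locally uniformly.

**Proof of the first assertion.** Take $k=\frac12\log n$. Suppose that, along a subsequence, $m_n/k$ is bounded and $D_n(m_n)$ stays away from $1$. By (1), there are measures $\Pi_n$ with $\|\Pi_n\|\le m_n/k$ and reals $a_n$ such that the exponent $\widetilde\psi_n(u)=\int(e^{iux}-1)d\Pi_n+ia_nu$ satisfies

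$$\sup_u\big|e^{k\widetilde\psi_n(u)}-e^{k\psi_n(u)}\big|\le Ce^{-k}.$$

Recall that $-\operatorname{Re}\psi_0(u)=|u|^\alpha$. Taking continuous logarithms gives $\widetilde\psi_n\to\psi_0$ locally uniformly on $(-1,1)$. For $|u|>1$, the same display gives $\liminf\int(1-\cos ux)d\Pi_n\ge1$.

The convergence of the real parts near $0$ makes $(\Pi_n)$ tight, and every weak limit is admissible. Hence $\kappa\le2\limsup m_n/\log n$, which proves the first assertion.

Since (R) holds, Corollary 1 and the same argument show that $\kappa<\infty$. Averaging $\int(1-\cos ux)d\Pi\ge1$ over a long interval of frequencies gives $\kappa\ge1$.

For the second assertion, (2) is the lower bound. For the upper bound we may assume, by monotonicity, that $m_n=O(\log n)$. Fix a small $\eta>0$ and set

$$k=\frac{1/2+\eta}{1-3\eta}\log n,\qquad j=2\lceil\log n\rceil,\qquad R=k^{2+1/\alpha}.$$

By (14), $\delta_n:=k\nu_n(|x|>R)\to0$. The jumps larger than $R$ will be left unchanged.

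**Localizing an admissible measure.** Choose an admissible $\Pi$ with $\|\Pi\|\le\kappa+\eta$ and with a density bounded by $C_\eta/|x|$. To obtain one, start from a nearly optimal measure and remove its atom at $0$. Its image under $x\mapsto tx$, multiplied by $t^{-\alpha}$, is admissible for $0<t\le1$. Average these measures over $t$ in a short interval ending at $1$.

Let $\chi(x)=\operatorname{sinc}^j(\eta x/j)$. This is the characteristic function of a symmetric law $\varpi$ on $[-\eta,\eta]$. We have $0\le\chi\le1$, $\chi\to1$ locally uniformly, and $|x|\chi(x)\le Re^{-j}$ for $|x|\ge R$.

Let $H_0(u)=\int(e^{iux}-1)d\Pi-\psi_0(u)$, which is linear on $[-1,1]$. The function

$$H(u)=\int(e^{iux}-1-iux)\chi(x)\,(\Pi-\nu_0)(dx)$$

differs by a linear function from $\int(H_0(u+v)-H_0(v))\varpi(dv)$. It is thus linear on $[-1+\eta,1-\eta]$. Since $H(0)=H'(0)=0$, it vanishes there. Restricting the integral to $[-R,R]$ changes it by $O(Re^{-j})$ on this interval.

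**Construction.** On $[-R,R]$, let $\nu^\circ$ have density $f^\circ=f_n-(1-\eta)\chi f_0$. Then $f^\circ\to\eta f_0$ pointwise. For large $n$,

$$\tfrac\eta2f_0\le f^\circ\le2f_0\ \text{ on }[-R,R],\qquad f^\circ\le2\eta f_0\ \text{ on }[-1,1].$$

Put $\rho=j/e^2$ and $S=\{1/(14e^2)\le|x|\le\rho\}$. By (3) with $t=e^2$, every polynomial of degree at most $j$ satisfies

$$\sup_{[-1,1]}|p|\le\frac{C_2}\eta\int_S|p|x^2d\nu^\circ,$$

with $C_2$ independent of $\eta$. For $0\le B\le B_0:=\sup_nm_n/k$, define

$$\xi=x^2\Big(\nu^\circ\mathbb 1_{|x|\le\varepsilon}+(1-\eta)\chi\Pi\mathbb 1_{|x|\le b}-B\operatorname{Unif}[-b,b]\Big).$$

Choose $\varepsilon<1/(14e^2)$ small, independently of $\eta$, and then $b$ small, so that the norms of the three terms sum to at most $\eta/(2C_2)$.

Apply the Hahn–Banach theorem to each term. We obtain $g$, carried by $S$ and affine in $B$, such that $|g|\le1/2$ and $\zeta=gx^2\nu^\circ-\xi$ annihilates polynomials of degree at most $j$. Set

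$$\widetilde\nu_n=(1-\eta)\chi\Pi\mathbb 1_{b<|x|\le R}+(1+g)\nu^\circ\mathbb 1_{|x|>\varepsilon}+B\operatorname{Unif}[-b,b].$$

For $B=0$ and large $n$, its mass is at most $\kappa+C_3\eta$, with $C_3$ independent of $\eta$. For $B=B_0$ its mass is at least $B_0$. If $\eta$ is small, we can therefore choose $B$ so that

$$k\|\widetilde\nu_n\|=m_n':=m_n-\delta_n.$$

From now on, constants may depend on $\eta$. The mass and the density of $\widetilde\nu_n$ are bounded, so its Fourier transform is bounded in $L_2$.

**An $L_2$ bound.** Let $P$ and $\widetilde P$ be the centered infinitely divisible laws, without Gaussian part, with Lévy measures $k\nu_n\mathbb 1_{[-R,R]}$ and $k\widetilde\nu_n$. On $[-R,R]$,

$$\widetilde\nu_n-\nu_n=(1-\eta)\chi(\Pi-\nu_0)+x^{-2}\zeta.$$

Let $\varphi$ and $\widetilde\varphi$ be their characteristic functions. By the property of $H$ and by (9)–(10) with $q=j+3$,

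$$|\varphi(u)-\widetilde\varphi(u)|\le CkRe^{-j}\le1/n,\qquad|u|\le1-\eta.$$

For $|u|\ge1-\eta$, we have $|\varphi(u)|\le\exp(-(1-o(1))k|u|^\alpha)$. In the same range, admissibility gives

$$-\tfrac1k\log|\widetilde\varphi(u)|\ge(1-\eta)\big((1-\eta)^\alpha-2\Pi([-b,b])-o(1)\big)\ge1-3\eta,$$

if $b$ was chosen small enough. Hence $|\widetilde\varphi|\le n^{-1/2-\eta}$ there. Letting $|u|\to\infty$ shows that $e^{-m_n'}\le n^{-1/2-\eta}$.

The law $P$ has a density $p$. The law $\widetilde P$ is the sum of an atom of mass $e^{-m_n'}$ and a measure with density $\widetilde p$. Since $|e^z-1|\le|z|\max\{1,|e^z|\}$, the Fourier transform of $\widetilde p$ is bounded by

$$k\,\big|\widehat{\widetilde\nu}_n(u)\big|\max\{e^{-m_n'},|\widetilde\varphi(u)|\}.$$

Use this bound for $|u|\ge1-\eta$. By Plancherel's identity, $d=\widetilde p-p$ satisfies

$$\|d\|_{L_2}\le Ckn^{-1/2-\eta}.\tag{15}$$

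**From $L_2$ to $n$ observations.** Both laws have jumps bounded by $R$ and variance at most $CkR^2$. The integrals of $e^{\pm x/R}$ are thus at most $e^{Ck}$, and each law gives mass at most $n^{-2}$ to $\{|x|>R^2\}$. Write $d=d_1+d_2$, with $d_1=d\,\mathbb 1_{[-R^2,R^2]}$ and $\|d_2\|_{L_1}\le2n^{-2}$.

Let $W=\sum_iw_iF^{*i}$ be the law of the sum of the jumps larger than $R$. Here $(w_i)$ is the Poisson law of mean $\delta_n\in[k^{-C},1]$, and $F$ is the jump law. By (14), $F$ has density at least $k^{-C}$ on $\{R<|x|\le10R^2\}$. Consequently,

$$v:=p*F*F\ge k^{-C}\quad\text{on }[-R^2,R^2].$$

Up to translation, the rescaled increment has density $p_X=p*W\ge\sum_iw_{i+2}\,v*F^{*i}$. By the Cauchy–Schwarz inequality,

$$(d_1*W)^2\le p_X\sum_i\frac{w_i^2}{w_{i+2}}\Big(\frac{d_1^2}v*F^{*i}\Big).$$

Since $\sum_iw_i^2/w_{i+2}\le C\delta_n^{-2}$, (15) gives $\int(d_1*W)^2/p_X\le k^Cn^{-1-2\eta}$. Now use $(\sqrt{x+y+z}-\sqrt x)^2\le4y^2/x+2|z|$ to obtain

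$$\int\Big(\sqrt{\widetilde p*W}-\sqrt{p_X}\Big)^2=o(1/n).$$

Let $Q$ be the law with density $\widetilde p*W/(1-e^{-m_n'})$. As $e^{-m_n'}=o(n^{-1/2})$, its Hellinger distance to $p_X$ is $o(n^{-1/2})$. The corresponding $n$-samples are therefore at distance $o(1)$ in total variation.

Finally, $\widetilde P*W$ is a shifted compound Poisson law of intensity $m_n$, and it dominates $(1-e^{-m_n'})Q$. Hence

$$D_n(m_n)\le1-(1-e^{-m_n'})^n+o(1)=1-\exp(-ne^{-m_n})+o(1).\qquad\square$$

## 6 Appendix

### 6.1 Proof of Lemma 1

Let $I$ be the integral in (3), and let $T(\theta)=p(\sin\theta)\sin(j\theta)\cos\theta/\sin\theta$. This is a trigonometric polynomial of degree at most $2j$. Write $\|T\|_1$ for its $L_1$ norm over a period. Bounding each Fourier coefficient by $\|T\|_1/(2\pi)$ gives

$$|T(\theta)|\le j\|T\|_1e^{2j|\operatorname{Im}\theta|},\qquad\theta\in\mathbb C.$$

In one period, the set $\{|\sin\theta|<1/(14j)\}$ has length less than $1/(2j)$. It therefore carries at most half of $\|T\|_1$, so that $\|T\|_1\le4I$.

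Choose a radius $\varrho\in(\mathbb Z+\frac12)\pi/j$ with $2t/j\le\varrho\le(2t+\pi)/j<1$. On the circle $|\theta|=\varrho$ we have $|\sin j\theta|\ge c$ and $|\tan\theta|\le2\varrho$. Thus

$$|p(\sin\theta)|\le Cj\varrho\,e^{2j\varrho}I\le Ce^{Ct}I$$

on this circle and, by the maximum principle, inside it. Every $z$ with $|z|\le t/j$ is $\sin\theta$ for some $|\theta|\le\varrho$. This proves (3).

For (4), apply (3) to $p(x^2)$, with $2j$ in place of $j$ and $t=1$. $\square$

### 6.2 Proof of Lemma 2

Normalize $p$ by $N(p)=r^3f(r)$. For each fixed $c'>0$, (R) gives $x^3f(x)\ge cr^3f(r)$ on $[c'r,\rho]$. Hence, if $\varepsilon_1\le c'$,

$$\int_{c'r}^\rho|p(x)|\frac{dx}x\le C.\tag{16}$$

If $\ell\ge j/8$, then $\rho/j^2\ge\vartheta r/8$. The lemma follows from (4), rescaled to $[0,\rho]$, and (16).

If $\ell<j/8$, then $\ell<k$, and so $f(-1)=e^{1-\ell}f(1)\ge ce^{-\ell}r^3f(r)$. Also $|x|^3f(x)\ge cf(-1)$ for $\vartheta/14\le|x|\le\rho$. Take $\varepsilon_1\le\vartheta/14$. Inequality (3), rescaled to $[-\rho,\rho]$ with $t=2\ell$, gives

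$$\sup_{|z|\le2\vartheta\ell}|p(z)|\le e^{C\ell}.$$

Let $p_1$ be the Taylor polynomial of $p$ of degree $J=\lceil C'\ell\rceil$. For $C'$ large, Cauchy's estimates give $|p-p_1|\le e^{-\ell}$ on $\{|z|\le\vartheta\ell\}$.

Apply (4) to $p_1$ on $[0,\vartheta\ell]\subset[0,\rho]$. Since $\vartheta\ell/J^2\asymp r$, (16) yields, for $\varepsilon_1$ small,

$$\sup_{|z|\le\varepsilon_1r}|p_1(z)|\le C+Ce^{-\ell}\log(28J)\le C.$$

The same bound follows for $p$. $\square$

### 6.3 Proof of Proposition 1

The lower bound follows from (2). For the upper bound, take $k=C\log n$ and divide $X_\Delta$ by $(\Delta/k)^{1/\alpha}$. Its Lévy measure $\nu$ then has density comparable to $k|x|^{-d-\alpha}$ for $|x|\le k$, and $\nu(|x|>1)\le Ck$.

Take $q=\lfloor c_1k\rfloor$, $\rho=\vartheta(q-3)$ and $S=\{\vartheta/14\le|x|\le\rho\}$, with small constants $c_1$ and $\vartheta$. Let $p$ be a polynomial of degree less than $q$ with $p(0)=0$ and $\nabla p(0)=0$. For each unit vector $e$, apply (3), rescaled to $[-\rho,\rho]$, to $y\mapsto p(ye)/y^2$. Integrating over $e$ gives, for $\varepsilon<\vartheta/14$,

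$$\int_{|x|\le\varepsilon}|p|\,d\nu\le C\varepsilon^{2-\alpha}\int_S|p|\,d\nu.$$

For a small constant $\varepsilon$, the Hahn–Banach theorem provides $g$, carried by $S$ with $|g|\le1/2$, such that $\widetilde\nu=(1+g)\nu\mathbb 1_{|x|>\varepsilon}$ satisfies $\int p\,d(\widetilde\nu-\nu)=0$ for all these $p$. The mass of $\widetilde\nu$ is at most $Ck$.

At time $1/2$, both processes have a compound Poisson factor of intensity $ck$ with jumps uniform on $\{1<|x|<2\}$. For $c_1$ small, (11) therefore holds for the derivative in every unit direction, with $C_0$ depending on $d$.

Match the drifts as in (9), and apply Taylor's formula in the direction of each jump. The last step of Section 5.1 then bounds the distance between single increments by

$$\frac{C_0^q}{q!}\int|x|^qd|\widetilde\nu-\nu|+4e^{-ck}\le Ck\Big(\frac{eC_0\rho}q\Big)^q+4e^{-ck}.$$

Take $\vartheta=1/(e^2C_0)$ and apply (1). $\square$

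### 6.4 Proof of Proposition 2

We may restrict attention to symmetric measures $\Pi$. Write $\Psi(u)=\int(1-\cos ux)d\Pi$.

**The case $\alpha\le1$.** The function $(1-|u|^\alpha)_+$ is even, continuous, convex on $(0,\infty)$ and tends to $0$. By Pólya's criterion [12], it is the characteristic function of a probability measure. This measure is admissible, so $\kappa=1$.

**Monotonicity.** Let $\Pi$ be admissible for $\alpha'>\alpha$, and put $\tau=\alpha/\alpha'$. We have

$$\Psi^\tau=c_\tau\int_0^\infty(1-e^{-t\Psi})t^{-1-\tau}dt.$$

Here $e^{-t\Psi}$ is the characteristic function of a law with mass at most $1-e^{-t\|\Pi\|}$ outside $0$. So $\Psi^\tau$ comes from a measure of mass at most $\|\Pi\|^\tau$, and this measure is admissible for $\alpha$. Thus $\kappa(\alpha)\le\kappa(\alpha')^\tau$, and $\alpha^*=\sup\{\alpha:\kappa(\alpha)\le2\}$ separates the two regimes as stated.

**Upper bound on $\alpha^*$.** By the Cauchy–Schwarz inequality,

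$$\Psi(1/2)^2\le\|\Pi\|\int\big(1-\cos(x/2)\big)^2d\Pi=\|\Pi\|\big(2\Psi(1/2)-\Psi(1)/2\big).$$

With $y=2^\alpha$, this gives $\kappa\ge2/(y(4-y))$, which exceeds $2$ for $y>2+\sqrt3$.

**Lower bound on $\alpha^*$.** For $\alpha>1$, let $\Psi$ be even and continuous, with $\Psi(u)=u^\alpha$ on $[0,1]$ and $\Psi'(u)=\alpha(2-u)_+$ for $u\ge1$. Then $\Psi(\infty)=1+\alpha/2<2$. It suffices to show that $\Psi(\infty)-\Psi$ has a nonnegative Fourier transform when $\alpha$ is close to $1$. At $x>0$ this transform is $2\alpha x^{-2}(I_1-I_2)$, where

$$I_1=(\alpha-1)\int_0^1u^{\alpha-2}\cos(ux)\,du,\qquad I_2=\int_1^2\cos(ux)\,du=\frac{\sin2x-\sin x}x.$$

For $x\le\pi/2$ we have $I_1\ge I_2$, because the cosine decreases on $[0,\pi]$. For $x\ge\pi/2$,

$$I_1\ge b_\alpha x^{1-\alpha},\qquad b_\alpha=(\alpha-1)\int_0^{3\pi/2}t^{\alpha-2}\cos t\,dt,$$

and $b_\alpha\to1$ as $\alpha\downarrow1$. Now $I_2\le0$ on $[\pi/2,\pi]$ and $I_2\le2/x$ on $[\pi,\infty)$. Thus $I_1\ge I_2$ everywhere as soon as $\pi^{2-\alpha}b_\alpha\ge2$, which holds for $\alpha$ close to $1$. $\square$
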